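# Local Fitting with Unknown Basis Functions: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A local fit against $r$ basis functions reproduces the solutions of a linear differential equation $Lu=0$ of order $r$. We determine the cost of learning the basis from the data when it may oscillate or peak on scales far below the bandwidth. We consider regression on $[0,1]$ with Gaussian errors, where the design density and the error variance are bounded above and below. The regression function satisfies $|m|\le1$ and $\int|Lm|\le1$ for an unknown monic operator $L$ whose $j$th coefficient has norm at most $\lambda^j$. For the Hölder norm of order $\beta$, the minimax integrated squared error has the order

$$\min\{1,\;n^{-2r/(2r+1)}+\lambda^{2r/(2s+1)}n^{-2s/(2s+1)}\},\qquad s=r+\beta .$$

For coefficients which are analytic in a fixed complex neighbourhood, with the supremum norm there, and for $r\ge2$, the last term becomes $(\log\lambda)^2/n$. Both results hold uniformly in $n$ and $\lambda\ge1$, without any assumption on turning points. One piecewise least squares fit with a data-selected basis attains all these rates. The main tool is a Taylor theorem for such bases which holds outside a controlled number of windows, with a constant that depends only on $r$.

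## 1 Introduction

Local polynomial smoothers (Fan & Gijbels, 1996) fit the functions $1,x,\dots,x^p$ to the data in a small window. Einbeck (2001) asked whether other functions would serve better, and how they could be found. We first recall the setting.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent observations from

$$Y=m(X)+\sigma(X)\varepsilon. \tag{1}$$

Throughout, $\varepsilon$ is standard normal and independent of $X$, the covariate has a density $f$ on $[0,1]$, and

$$0<f_-\le f\le f_+<\infty,\qquad 0<\sigma_-\le\sigma\le\sigma_+<\infty.$$

A local fit at $x$ against $r=p+1$ functions $\Phi_0,\dots,\Phi_p$ minimizes

$$\sum_{i=1}^n\{Y_i-v(X_i)\}^2K\Big(\frac{X_i-x}{h}\Big),\qquad v\in\operatorname{span}(\Phi_0,\dots,\Phi_p), \tag{2}$$

and evaluates the minimizer at $x$.

For a fixed power basis $1,\Phi,\dots,\Phi^p$, Einbeck (2001, 2004) derived a Taylor theorem and the asymptotic bias and variance. A multivariate version is given in Einbeck (2003). In the simulations of the first paper, slowly varying bases hardly changed the error, whereas two narrow and well placed Gaussian kernels reduced it by about a third. That paper left two problems open. There was no theory for such a basis, and it had been found with the help of the true regression function.

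Asymptotics with a fixed basis and $h\to0$ cannot describe this gain, because the basis varies substantially within one window. One needs bounds which are uniform in the basis. We obtain them by describing a basis through the monic differential operator $L$ which annihilates it. The basis suits $m$ if $Lm$ is small, so that choosing a basis becomes estimation under an unknown differential inequality.

For operators with *constant* coefficients this problem goes back to Nemirovski (1992) and Goldenshluger & Nemirovski (1997), the work closest to ours. On an equidistant grid they attain the usual Sobolev rates up to logarithmic factors, for a range of discrete losses and with no bound on the coefficients. Later developments include Juditsky & Nemirovski (2010) and Ostrovskii (2024). These methods rest on shift invariance, which variable coefficients destroy.

Candès (2002) treats a single chirp of variable frequency. Differential operators also enter the smoothers of Heckman & Ramsay (2000) and Ge & Braun (2026), and Zhu & Mirzaei (2020) bound covering numbers of solution classes through their smoothness. We know of no earlier minimax result for general operators with large variable coefficients. One obstacle is that classical approximations of the solutions break down at turning points, where characteristic roots coalesce (Wasow, 1965; Aubry & Bremer, 2023).

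In Section 2 we state a Taylor theorem for operators with rational, Hölder or analytic coefficients which needs no information about turning points. Section 3 turns it into finite sample bounds for bias and variance, and Section 4 gives examples. Section 5 contains the main result, Theorem 4, which gives the exact minimax rates for an unknown basis with Hölder or analytic coefficients. Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 A Taylor theorem for general bases

Let $D=d/dx$, and let $W^r(I)$ consist of the functions whose $(r-1)$th derivative is absolutely continuous on the compact interval $I$. We write $\|\cdot\|_{t,I}$ for the norm of $L^t(I)$ and omit $I$ when it is clear. The letters $c$ and $C$ denote positive constants which may change from line to line.

A *basis of order $r$* consists of $r$ real functions in $W^r[0,1]$ whose Wronskian has at most finitely many zeros. Its operator is

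$$Lu=\frac{\operatorname{Wr}(\Phi_0,\dots,\Phi_p,u)}{\operatorname{Wr}(\Phi_0,\dots,\Phi_p)}=u^{(r)}+a_1u^{(r-1)}+\dots+a_ru. \tag{3}$$

On any interval where the $a_j$ are bounded, the basis spans the solutions of $Lv=0$. Conversely, every such operator with bounded real coefficients belongs to a basis.

We use two classes of operators with real coefficients. In both, $\lambda\ge1$ bounds, up to a constant, the frequency or growth rate of the basis functions.

* $L\in\mathcal H_r(\beta,\lambda)$, $\beta>0$, if each $g=\lambda^{-j}a_j$ satisfies $|g^{(i)}|\le1$ for $0\le i\le l$ and $|g^{(l)}(x)-g^{(l)}(y)|\le|x-y|^{\beta-l}$ on $[0,1]$. Here $l$ is the largest integer strictly below $\beta$.
* $L\in\mathcal A_r(\varrho,\lambda)$, $\varrho>0$, if each $\lambda^{-j}a_j$ extends holomorphically, with modulus at most 1, to $\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\varrho\}$.

**Definition 1.** *A compact interval $J$ is $\Gamma$-regular for $L$ if the $a_j$ are bounded on $J$ and the following holds for every compact interval $I\subset J$, with midpoint $x$, and every $u\in W^r(I)$. There is a solution of $Lv=0$ on $I$ with*

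$$\|u-v\|_{\infty,I}\le\Gamma\,|I|^{r-1}\|Lu\|_{1,I}, \tag{4}$$

*and moreover*

$$|u(x)|\le\Gamma\big(|I|^{-1}\|u\|_{1,I}+|I|^{r-1}\|Lu\|_{1,I}\big). \tag{5}$$

*The defect $Q_\Gamma(L)$ is the largest number of non-overlapping subintervals of $[0,1]$, all of one arbitrary length, which are not $\Gamma$-regular.*

For $L=D^r$, inequality (4) is Taylor's theorem. It will control the bias, and (5) will control the variance.

**Theorem 1 (Taylor theorem for general bases).** *For every $r\ge1$ there is a constant $\Gamma=\Gamma(r)$ such that $Q(L)=Q_\Gamma(L)$ satisfies*

1. *$Q(L)\le C(r)\,q$ if the $a_j$ are rational functions with numerators and denominators of degree at most $q$, whatever their size;*
2. *$Q(L)\le C(r,\beta)\,\lambda^{r/(r+\beta)}$ if $L\in\mathcal H_r(\beta,\lambda)$;*
3. *$Q(L)\le C(r,\varrho)\log(2\lambda)$ if $L\in\mathcal A_r(\varrho,\lambda)$.*

From now on, regular means $\Gamma(r)$-regular. The usual remainder formula matches the derivatives of $u$ and $v$ at one point, and it can produce a factor which is exponential in $\lambda|I|$. Theorem 1 removes this factor, except on a number of windows which does not grow as the windows shrink.

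## 3 Bias and variance

Let the kernel $K\ge0$ be bounded, vanish outside $[-1,1]$, and be bounded away from zero on $[-\frac12,\frac12]$. Let $\hat m_h(x)$ be the estimate given by (2), and put $\mathbb X=(X_1,\dots,X_n)$.

**Theorem 2.** *Suppose that $J=[x-h,x+h]\subset[0,1]$ is regular for the operator $L$ of the basis and that $m\in W^r(J)$. With probability at least $1-Ce^{-cnh}$, all minimizers of (2) agree at $x$, and*

$$|\operatorname{bias}(\hat m_h(x)\mid\mathbb X)|\le Ch^{r-1}\int_J|Lm|,\qquad \operatorname{Var}(\hat m_h(x)\mid\mathbb X)\le\frac{C\sigma_+^2}{nh}.$$

*The constants depend only on $r$, $K$ and $f_\pm$. The points $x\in[h,1-h]$ whose window is not regular are covered by $Q(L)$ intervals of length $4h$.*

**Remark: The power basis**

For the basis $1,\Phi,\dots,\Phi^p$ and $\psi=\Phi''/\Phi'$ one has $L=(D-p\psi)\cdots(D-\psi)D$. Thus $Lm$ is the factor $\phi^{p+1}\Psi_{(p+1)}$ in the bias formula (18) of Einbeck (2001). He also found that the asymptotic variance is free of $\Phi$. Theorem 2 is a finite sample counterpart of both facts, with constants that do not involve the basis.

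## 4 Examples

Part 1 of Theorem 1 covers every power basis for which $\Phi''/\Phi'$ is rational. This includes the arctangent, the inverse hyperbolic sine, the exponential and the normal density, with arbitrary location and scale.

It also covers a constant together with $p$ distinct Gaussian kernels. The exponential factors cancel in (3), so $Q(L)\le C(r)$ for all centres and widths. Trigonometric bases, taken in sine and cosine pairs, have constant coefficients, and $Q(L)=0$.

Exceptional windows cannot be avoided. Take distinct points $x_1,\dots,x_k\in(0,1)$, the polynomial $P(x)=\prod_i(x-x_i)^2$, and $L=D+\lambda P'$. The solution $e^{-\lambda P}$ equals 1 at each $x_i$, while its integral tends to zero as $\lambda\to\infty$. So (5) fails on $k$ windows, and the linear dependence on $q$ is sharp.

Finally, $L=D^2+\lambda^2a(x)$ belongs to $\mathcal H_2(\beta,\lambda)$ for every $a$ in the Hölder ball. Its solutions oscillate where $a>0$ and behave exponentially where $a<0$. The function $a$ may change sign infinitely often or vanish on a Cantor set.

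## 5 Optimal rates with data-adaptive basis functions

Assume now that $|m|\le1$ and that $\sigma_+$ is known. Take a countable list $\mathcal L$ of bases, identified with their operators, and numbers $\ell(L)$ with $\sum_{L\in\mathcal L}e^{-\ell(L)}\le1$. A dyadic partition $\mathcal P$ of $[0,1]$ is obtained by finitely many bisections. It plays the part of a variable bandwidth.

For each pair $(L,\mathcal P)$, fit the basis by least squares on every cell of $\mathcal P$, using the first $\lceil n/2\rceil$ observations. If the solution is not unique, take the coefficient vector of least norm. Truncate the fit to $[-1,1]$ and call it $\hat m_{L,\mathcal P}$. The final estimator $\hat m$ is the candidate which minimizes

$$\sum_{i>\lceil n/2\rceil}\{Y_i-\hat m_{L,\mathcal P}(X_i)\}^2+\kappa\{\ell(L)+2|\mathcal P|\},\qquad\kappa=\max(2,4\sigma_+^2). \tag{6}$$

The minimum exists because only finitely many penalties lie below any given bound. Ties are broken in a fixed order.

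**Theorem 3.** *Let $L\in\mathcal L$ have order $r$, and let $Q=\max\{1,Q(L)\}$. If $m\in W^r[0,1]$ and $|m|\le1$, then for every $N\ge1$*

$$E\|\hat m-m\|_2^2\le C\left\{\frac{\|Lm\|_1^2}{N^{2r}}+\frac{N+Q\log(2+n/Q)+\ell(L)}{n}\right\}, \tag{7}$$

*where $C$ depends only on $r$, $f_\pm$ and $\sigma_+$.*

We now specify one list. For integers $k\ge0$ and $i\le j$, consider the polynomials of degree below $2^k$ with uniform norm at most $2^{-i}$ on $[0,1]$. Fix a $2^{-j}$-net of this set with at most $2^{2^k(j-i+2)}$ elements, which exists by comparison of volumes.

The *universal list* consists of the operators, of any order $r$, for which there is an integer $l\ge0$ such that each $2^{-\nu l}a_\nu$ is a finite sum of elements of these nets. To encode such an operator, record $r$, $l$, the numbers of summands and the triples $(k,i,j)$ in a prefix code with $O(\log(2+|t|))$ bits for an integer $t$. Record each net element with $2^k(j-i+2)$ bits. Let $\ell(L)$ be the length of the shortest description. Kraft's inequality gives $\sum e^{-\ell(L)}\le1$.

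For a class $\mathcal C$ of operators of order $r$, put

$$\mathcal M(\mathcal C,R)=\{m\in W^r[0,1]:\ |m|\le1,\ \|Lm\|_1\le R\text{ for some }L\in\mathcal C\},$$

$$\mathcal R_n(\mathcal C,R)=\inf_{\tilde m}\ \sup_{m\in\mathcal M(\mathcal C,R)}E\|\tilde m-m\|_2^2,$$

where the infimum runs over all estimators.

**Theorem 4 (Minimax rates for an unknown basis).** *Assume model (1), and let $n\ge2$ and $\lambda\ge1$.*

*(a) For $r\ge1$, $\beta>0$, $s=r+\beta$ and $R\ge0$,*

$$\mathcal R_n(\mathcal H_r(\beta,\lambda),R)\asymp\min\Big\{1,\ R^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}+\lambda^{\frac{2r}{2s+1}}n^{-\frac{2s}{2s+1}}\Big\}. \tag{8}$$

*(b) For $r\ge2$, $\varrho>0$ and $R\ge1$,*

$$\mathcal R_n(\mathcal A_r(\varrho,\lambda),R)\asymp\min\Big\{1,\ R^{\frac2{2r+1}}n^{-\frac{2r}{2r+1}}+\frac{(\log\lambda)^2}{n}\Big\}. \tag{9}$$

*The implied constants depend only on $r$, on $\beta$ or $\varrho$, and on $f_\pm,\sigma_\pm$. The estimator (6) with the universal list attains all these rates without knowing $r,\beta,\varrho,\lambda$ or $R$.*

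The lower bounds use functions with $\|Lm\|_\infty\le R$. The rates are therefore the same if $\|Lm\|_1$ is replaced by any $L^t$ norm, $1\le t\le\infty$.

The first term in (8) and (9) is the classical rate for the known operator $D^r$. The second is the price of learning the basis. In (8) it equals the rate for a Hölder ball of order $s$ and radius $\lambda^r$. Yet for $r\ge2$ the class contains $\cos\lambda x$, whose Hölder norm has order $\lambda^s$. For $R=1$ and $\lambda=\lambda_n$ we obtain the following necessary and sufficient conditions.

| Coefficients | Rate $n^{-2r/(2r+1)}$ attainable | Uniformly consistent estimation possible |
|---|---|---|
| Hölder of order $\beta$ | $\lambda=O(n^{\beta/(r(2r+1))})$ | $\lambda=o(n^{1+\beta/r})$ |
| Analytic, $r\ge2$ | $\log\lambda=O(n^{1/(4r+2)})$ | $\log\lambda=o(n^{1/2})$ |

*Table 1: How fast an unknown basis may vary.*

**Remark: Fixed bases**

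A local fit whose basis and bandwidth do not depend on the responses is a linear estimator. For $r\ge2$ and $\lambda\ge\pi$, every linear estimator has maximal risk at least $c\min(1,\lambda/n)$ on the classes of Theorem 4 (Appendix D, part III). At $\lambda=n$, no such fit is uniformly consistent. With analytic coefficients and $R=1$, the data-adaptive basis still attains $n^{-2r/(2r+1)}$.

**Remark: Computation**

We do not claim that (6) can be minimized efficiently over the universal list. If $r$, $\beta$ and $\lambda$ are known, however, the rate (8) is attained up to a factor $\log n$ with a number of $r$-parameter least squares fits which is polynomial in $n$ (Appendix D, part III).

## 6 Outlook

Theorem 4 concerns the integrated squared error for one covariate, and we have not tracked how its constants grow with $r$. Theorem 2 is pointwise, but it concerns a given basis. A pointwise oracle inequality for a selected basis would have to exclude exceptional windows, as the peaks in Section 4 indicate. It is also open whether the rate (9) can be attained in polynomial time. We have not examined the procedure by simulation.

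# Appendix

## A Proof of Theorem 1

### I. Two lemmas

In parts I and II, functions and coefficients may be complex.

**Lemma 1.** *If $|a_j|\le\mu^j$ on $I$ and $\mu|I|\ge1$, then for $t\in\{1,\infty\}$ and $0\le k\le r$*

$$\|u^{(k)}\|_{t,I}\le C(r)\big(\mu^k\|u\|_{t,I}+\mu^{k-r}\|Lu\|_{t,I}\big).$$

*Proof.* Rescale so that $\mu=1$ and $|I|\ge1$. For $k<r$ and $\epsilon>0$, the standard interpolation inequality gives $\|u^{(k)}\|\le\epsilon\|u^{(r)}\|+C(r,\epsilon)\|u\|$. It holds uniformly in $I$, as one sees by cutting $I$ into pieces of length between 1 and 2. Insert it into $\|u^{(r)}\|\le\|Lu\|+\sum_{k<r}\|u^{(k)}\|$ with $\epsilon=1/(2r)$. ∎

Let $\Delta_\rho=\{z\in\mathbb C:|z|<\rho\}$. Call $g$ *flat* on $\Delta_\rho$ if it is holomorphic there and $|g(z)-g(0)|\le|g(0)|/2$. A flat function vanishes everywhere or nowhere. By the Schwarz lemma,

$$|g(z)-g(0)|\le|g(0)|\,|z|/(2\rho).$$

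Hence products and quotients of boundedly many flat functions are flat on a disc $\Delta_{c\rho}$.

**Lemma 2.** *(a) Let $g$ be holomorphic on $\Delta_\rho$ and satisfy $g^d+c_1g^{d-1}+\dots+c_d=0$ with flat functions $c_i$. Then $g$ is flat on $\Delta_{c\rho}$, where $c$ depends only on $d$.*

*(b) If $g$ is rational of degree at most $q$, then $g(x+\cdot)$ is flat on $\Delta_1$ for all real $x$ outside a set of measure at most $Cq$.*

*Proof.* We may assume $g\not\equiv0$.

(a) After division by a power of $g$ we have $c_d\not\equiv0$, so $g$ has no zeros. Put $c_0=1$. At each point, the largest of the numbers $|c_ig^{d-i}|$ is at most $d$ times another one. Thus $\log|g(z)|$ lies within $\log(3d)$ of one of the numbers

$$(j-i)^{-1}\log|c_j(0)/c_i(0)|,\qquad i<j,\quad c_i(0)c_j(0)\ne0.$$

The range of $\log|g|$ is an interval, so its length is bounded in terms of $d$. Therefore $|g|\le C|g(0)|$, and the Schwarz lemma applies.

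(b) A complex polynomial $P$ of degree at most $q$ satisfies

$$|\{x\in\mathbb R:|P'(x)/P(x)|>t\}|\le Cq/t$$

with an absolute constant (Nazarov, 1994; Borwein & Erdélyi, 1995, Section 5.6). So we may discard the $x$ with $|g'(x)/g(x)|>1/10$.

Let $z_i$ be the zeros and poles of $g$, with multiplicity, and discard the $x$ within distance 2 of one of them. On the remaining set, $\sum_i|x-z_i|^{-2}$ has integral at most $Cq$. So we may also discard the points where this sum exceeds $1/10$. For all other $x$ and $|z|<1$,

$$\Big|\log\frac{g(x+z)}{g(x)}\Big|\le\Big|\frac{g'(x)}{g(x)}\Big|+\sum_i|x-z_i|^{-2}\le\frac15 .$$

This implies flatness. ∎

### II. A local criterion

Put $\bar g(z)=\overline{g(\bar z)}$. A *differential polynomial* $P$ is a polynomial, with constant coefficients, in finitely many of the $a_j^{(k)}$ and $\bar a_j^{(k)}$. We write $P[L]$ for the function obtained by inserting the coefficients of $L$.

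**Proposition.** *For each $r$ there is a finite set $\mathcal D_r$ of differential polynomials with the following property. Let $0<\rho\le1$, let the $a_j$ be holomorphic on $\Delta_\rho$, and let $P[L]$ be flat on $\Delta_\rho$ for all $P\in\mathcal D_r$. Then (5) holds for all intervals $I\subset[-c,c]$, where $c$ and the constant in (5) depend only on $r$ and $\rho$.*

We argue by induction on $r$. The splitting in Step 3 is a finite version of the classical separation of groups of characteristic roots (Wasow, 1965). Constants depend only on $r$ and $\rho$, and the radius $c\le1/2$ is decreased finitely many times.

*Step 1: Normalization.* Let $\theta=(a_1-\bar a_1)/(2r)$. The substitution $u=w\exp(-\int_0^x\theta)$ does not change absolute values on the real line. It transforms $L$ into a monic operator whose coefficients are differential polynomials in the old ones, the first being $(a_1+\bar a_1)/2$. It therefore suffices to find $\mathcal D_r$ for operators with real $a_1(0)$.

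Include $a_1,\dots,a_r$ in $\mathcal D_r$ and put

$$M=\max\{1,\max_j|a_j(0)|^{1/j}\},\qquad h=|I|,\qquad\mathcal N=h^{-1}\|u\|_{1,I}+h^{r-1}\|Lu\|_{1,I}.$$

Then $|a_j|\le(2M)^j$ on $\Delta_\rho$. We must show $|u(x)|\le C\mathcal N$ at the midpoint $x$ of $I$.

Let $M_0\ge4$ be the constant chosen in Step 5. If $Mh\le M_0$, Lemma 1 with $\mu=2M_0/h$ gives $|u(x)|\le h^{-1}\|u\|_1+\|u'\|_1\le C\mathcal N$. Assume from now on that $Mh>M_0$. Then $M>M_0$, and Lemma 1 gives

$$M^{-k}\|u^{(k)}\|_{1,I}\le Ch\mathcal N,\qquad0\le k\le r. \tag{10}$$

Let $p(z,\xi)=\xi^r+\sum_ja_j(z)\xi^{r-j}$. The roots of $p(0,M\xi)$ have modulus at most 2, one of them has modulus at least $1/r$, and their mean is real. Join two roots if their distance is at most $1/(4r^2)$.

If the resulting graph is connected, all roots lie within $1/(4r)$ of their mean. Their real parts are then all at most $-1/(2r)$ or all at least $1/(2r)$. Otherwise the roots form two groups at distance more than $1/(4r^2)$.

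*Step 2: One group.* This case includes $r=1$. Suppose that the real parts are negative. The vector $U=(M^{-k}u^{(k)})_{0\le k<r}$ satisfies

$$U'=M\mathbf A(y)U+M^{1-r}(Lu)\,e_r,$$

where $\mathbf A$ is a companion matrix with $\|\mathbf A(y)-\mathbf A(0)\|\le C|y|$. The matrix $\mathbf A(0)$ lies in a fixed compact set of stable matrices. Hence

$$\mathbf H=\int_0^\infty e^{t\mathbf A(0)^*}e^{t\mathbf A(0)}dt$$

and its inverse are bounded, and $\mathbf A(0)^*\mathbf H+\mathbf H\mathbf A(0)$ is minus the identity. So $\mathbf A(y)^*\mathbf H+\mathbf H\mathbf A(y)\le0$ for $|y|\le c$, and $U^*\mathbf HU$ does not increase along solutions of the homogeneous system. Variation of constants yields

$$|U(x)|\le C\big(|U(y)|+M^{1-r}\|Lu\|_{1,I}\big),\qquad y\in I,\ y<x.$$

Average over the left half of $I$ and use (10) to get $|u(x)|\le C\mathcal N$. For positive real parts, use the right half.

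*Step 3: Two groups.* Let their sizes be $r_1$ and $r_2$. By flatness and continuity of roots, the groups stay uniformly separated for $z\in\Delta_c$. Thus $p=p_1p_2$ with monic factors of degrees $r_1$ and $r_2$. Their coefficients are holomorphic, since the power sums of each group are contour integrals. Their resultant $S$ satisfies $|S|\asymp M^{r_1r_2}$.

Say that $g=\sum_kg_k(z)\xi^k$ has *weight* $w$ if each $g_k$ is holomorphic with $|g_k|\le CM^{w-k}$ on a disc $\Delta_c$. Then $p_i$ has weight $r_i$. If $g$ has degree below $r$ and weight $w$, the equation

$$\alpha p_2+p_1\gamma=g,\qquad\deg\alpha<r_1,\quad\deg\gamma<r_2, \tag{11}$$

is a linear system with determinant $\pm S$. Replacing $\xi$ by $M\xi$ and using Cramer's rule shows that $\alpha$ and $\gamma$ have weights $w-r_2$ and $w-r_1$.

Identify $g$ with the operator $\sum_kg_kD^k$. Composition is given by

$$g\circ\tilde g=\sum_k\frac1{k!}\,\partial_\xi^kg\ \partial_z^k\tilde g.$$

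If $g$ and $\tilde g$ have weights $w$ and $\tilde w$, Cauchy's estimates show that $g\circ\tilde g-g\tilde g$ has weight $w+\tilde w-1$.

Start with $A_0=p_1$ and $B_0=p_2$. Given $A_k$ and $B_k$, let $Z_k=L-A_k\circ B_k$, which has degree below $r$. Solve (11) with $g=Z_k$ and put $A_{k+1}=A_k+\alpha$, $B_{k+1}=B_k+\gamma$. Then

$$Z_{k+1}=(\alpha p_2-\alpha\circ B_k)+(p_1\gamma-A_k\circ\gamma)-\alpha\circ\gamma.$$

By induction, $A_k-p_1$, $B_k-p_2$ and $Z_k$ have weights $r_1-1$, $r_2-1$ and $r-1-k$. Stop at $k=r-1$, and repeat the construction with the groups exchanged. This gives

$$L=L_1\circ L_2+Z=\tilde L_2\circ\tilde L_1+\tilde Z. \tag{12}$$

Here $L_i$ and $\tilde L_i$ are monic of order $r_i$ and differ from $p_i$ by terms of weight $r_i-1$. The remainders $Z$ and $\tilde Z$ have weight 0.

*Step 4: Choice of $\mathcal D_r$.* Let $b$ be the vector of coefficients of $p_1$ and $p_2$. Consider expressions $F/(S\bar S)^k$, where $F$ is a polynomial in $b,\bar b$ and the $a_j^{(l)},\bar a_j^{(l)}$. This class is closed under sums, products, conjugation and solution of (11). It is also closed under differentiation, because

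$$(\partial_zp_1)p_2+p_1(\partial_zp_2)=\partial_zp$$

is an instance of (11). The recursion in Step 3 does not involve $M$. Hence for every $P\in\mathcal D_{r_1}$ we have $P[L_1]=F/(S\bar S)^k$, with $F$ and $k$ determined by $P,r_1,r_2$ alone.

At each $z$, express $b$ through the roots $\xi_1,\dots,\xi_r$ of $p(z,\cdot)$, and $\bar b$ through the roots $\eta_1,\dots,\eta_r$ of $\bar p(z,\cdot)$. Then $F$ is a zero of the monic polynomial

$$T\mapsto\prod_{\pi,\tau}\{T-F(\xi_\pi,\eta_\tau)\},$$

where $\pi$ and $\tau$ run over all permutations. Its coefficients are symmetric in both sets of roots, so they are differential polynomials. Include them in $\mathcal D_r$, for all $1\le r_1<r$ and all $P\in\mathcal D_{r_1}$. This completes the definition of $\mathcal D_r$.

By Lemma 2(a), $F$ is flat on a disc $\Delta_c$. So are $S$ and $\bar S$, by $|S|\asymp M^{r_1r_2}$ and the Schwarz lemma. Thus all $P[L_1]$ are flat on a disc whose radius depends only on $r$ and $\rho$. By the induction hypothesis, (5) holds for $L_1$ on all subintervals of $[-c,c]$. The same is true of $\tilde L_2$.

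*Step 5: Conclusion.* By (10) and (12), the function $v=L_2u$ satisfies

$$\|v\|_{1,I}\le CM^{r_2}h\mathcal N,\qquad\|L_1v\|_{1,I}\le\|Lu\|_{1,I}+Ch\mathcal N\le Ch^{1-r}\mathcal N.$$

Apply (5) for $L_1$ on the interval of length $h/2$ centred at $y$, where $|y-x|\le h/4$. Argue in the same way with the second factorization. Since $1/h\le M$, we obtain

$$M^{-r_2}|L_2u(y)|+M^{-r_1}|\tilde L_1u(y)|\le C\mathcal N. \tag{13}$$

Put $w(t)=u(x+t/M)$ for $0\le t\le1$, and note that $1/M\le h/4$. In this variable, $M^{-r_1}\tilde L_1$ and $M^{-r_2}L_2$ become monic operators $T_1$ and $T_2$. The coefficients of $T_i$ are within $C/M$ of those of $M^{-r_i}p_i(x,M\xi)$. These two polynomials range over a fixed compact set of coprime monic pairs. We claim that, for suitable $M_0$ and $C$ and all $M>M_0$,

$$\|w\|_\infty\le C(\|T_1w\|_\infty+\|T_2w\|_\infty). \tag{14}$$

Otherwise there is a sequence along which $M\to\infty$, the two polynomials converge, $\|w\|_\infty=1$ and $\|T_iw\|_\infty\to0$. By Lemma 1, the derivatives of $w$ up to order $\max(r_1,r_2)$ stay bounded. A subsequence therefore converges uniformly to a nonzero function. As a distribution, this limit is annihilated by two coprime operators with constant coefficients, which contradicts Bézout's identity.

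Now (13) and (14) give $|u(x)|\le C\mathcal N$. ∎

### III. Rational coefficients

We prove part 1 for intervals anywhere on the real line. Rescaling the variable preserves (4), (5) and the degrees of the coefficients. So it suffices to count irregular intervals of one fixed length $h_0=h_0(r)$.

Let $L^*$ be $(-1)^r$ times the formal adjoint of $L$. It is monic. The functions $a_j$, $P[L]$ and $P[L^*]$, $P\in\mathcal D_r$, are rational of degree at most $Cq$. By Lemma 2(b), there is a set $G$ of measure at most $Cq$ such that all of them are flat on the unit disc around any $x\notin G$. By the Proposition, (5) then holds for $L$ and $L^*$ on all subintervals of $[x-c,x+c]$, with a constant $\Gamma_1=\Gamma_1(r)\ge1$.

Put $h_0=c/(2\Gamma_1)$, and let $J$ have length $h_0$ and contain a point outside $G$. Let $I\subset J$, and let $\varphi$ be smooth with support in the interior of $I$. Apply (5) for $L^*$ on the intervals of length $2\Gamma_1|I|$ centred at points of $I$. The first term on the right is at most $\|\varphi\|_\infty/2$, so

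$$\|\varphi\|_\infty\le\Gamma_0|I|^{r-1}\|L^*\varphi\|_1,\qquad\Gamma_0=(2\Gamma_1)^r.$$

For $u\in W^r(I)$, the functional $L^*\varphi\mapsto(-1)^r\int_I\varphi\,Lu$ is therefore well defined on a subspace of $L^1(I)$. Its norm is at most $\Gamma_0|I|^{r-1}\|Lu\|_1$. By the Hahn–Banach theorem it is represented by some $w\in L^\infty(I)$ obeying the same bound.

Then $v=u-w$ solves $Lv=0$ in the sense of distributions. Since the coefficients are analytic near $I$, it is a classical solution, and (4) follows. Thus every interval of length $h_0$ which is not $\Gamma_0$-regular lies in $G$. At most $Cq/h_0$ such intervals can be non-overlapping.

### IV. Hölder and analytic coefficients

Set $\Gamma=2\Gamma_0$ and $d_\lambda(L,\tilde L)=\max_j\lambda^{-j}\|a_j-\tilde a_j\|_\infty$.

**Lemma 3.** *Let $J$ be $\Gamma_0$-regular for an operator $L_0$ whose $j$th coefficient is bounded by $2\lambda^j$ on $J$. If $d_\lambda(L,L_0)\le\eta$ on $J$ and $\eta(1+\lambda|J|)^r\le c(r)$, then $J$ is $\Gamma$-regular for $L$.*

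*Proof.* For $I\subset J$, Lemma 1 with $\mu=2\lambda+1/|I|$ gives

$$\|(L-L_0)u\|_1\le C\eta(\mu^r\|u\|_1+\|L_0u\|_1)\le\epsilon(|I|^{-r}\|u\|_1+\|L_0u\|_1). \tag{15}$$

We choose $c(r)$ so that $\epsilon=1/(2\Gamma_0+2)$ is admissible. Then $\|L_0u\|_1\le2\|Lu\|_1+|I|^{-r}\|u\|_1$, and (5) follows.

For (4), start with $g_0=Lu$. Every integrable function lies in the range of $L_0$. So (4) for $L_0$ provides $w_k$ with

$$L_0w_k=g_k,\qquad\|w_k\|_\infty\le\Gamma_0|I|^{r-1}\|g_k\|_1,$$

and we put $g_{k+1}=(L_0-L)w_k$. By (15), $\|g_{k+1}\|_1\le\|g_k\|_1/2$. By Lemma 1, $w=\sum_kw_k$ converges in $L^1$ together with its first $r$ derivatives. It satisfies $Lw=Lu$, so $v=u-w$ proves (4). ∎

We prove parts 2 and 3 in a stronger form, which is needed in Appendix D. With $\Lambda=\lambda^{r/(r+\beta)}$,

$$\begin{aligned}L\in\mathcal H_r(\beta,\lambda),\quad d_\lambda(L,\tilde L)\le c\Lambda^{-\beta}&\ \Longrightarrow\ Q(\tilde L)\le C\Lambda,\\ L\in\mathcal A_r(\varrho,\lambda),\quad d_\lambda(L,\tilde L)\le c\lambda^{-r}&\ \Longrightarrow\ Q(\tilde L)\le C\log(2\lambda).\end{aligned} \tag{16}$$

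In the Hölder case, cut $[0,1]$ into $k=\lceil C_1\Lambda\rceil$ equal pieces. On each piece, let $L_0$ have as coefficients the Taylor polynomials of the $a_j$ of the largest degree below $\beta$. If $d_\lambda(L,\tilde L)\le k^{-\beta}$, then $d_\lambda(\tilde L,L_0)\le\eta=2k^{-\beta}$ on that piece, and

$$\eta(1+\lambda/k)^r\le2^{r+1}(C_1^{-\beta}+C_1^{-r-\beta}).$$

For large $C_1$, Lemma 3 applies. Among non-overlapping intervals of equal length, fewer than $k$ have a cut point in their interior. By part III, each piece contains a bounded number which are irregular for $\tilde L$. Hence $Q(\tilde L)\le Ck$.

In the analytic case, Bernstein's theorem approximates each $\lambda^{-j}a_j$ on $[0,1]$ within $Ce^{-cq}$ by a polynomial of degree $q$ (DeVore & Lorentz, 1993). Take $q=\lceil C\log(2\lambda)\rceil$ and use part III and Lemma 3 without any subdivision. ∎

## B Proof of Theorem 2

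Let $Lv=0$ and $v(x)=1$. Put $J'=[x-h/2,x+h/2]$ and $B_v=\{y\in J':|v(y)|>1/(4\Gamma)\}$. We claim that $|B_v|\ge h/(8\Gamma)$.

The uncentred maximal function of the indicator of $B_v$ exceeds $1/(2\Gamma)$ on a set of measure at most $4\Gamma|B_v|$. If the claim fails, there are points $a<x<b$ in $J'$ outside this set. Let $V=\max_{[a,b]}|v|\ge1$. For $y\in(a,b)$, the largest subinterval of $[a,b]$ centred at $y$ contains $a$ or $b$. So $B_v$ occupies at most a fraction $1/(2\Gamma)$ of it, and (5) gives $|v(y)|\le1/4+V/2$. Hence $V\le1/2$, a contradiction.

Since $v$ ranges over a subset of an $r$-dimensional space, the sets $B_v$ pick out at most $(N+1)^{2r+2}$ subsets of any $N$ points. Condition on the number $N$ of covariates in $J'$. By the Vapnik–Chervonenkis inequality, all relative frequencies of the $B_v$ are within $\epsilon$ of their conditional probabilities, except with probability

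$$8(N+1)^{2r+2}e^{-N\epsilon^2/32}$$

(Devroye, Györfi & Lugosi, 1996, Theorem 12.5). Combine this with Chernoff's bound. With probability at least $1-Ce^{-cnh}$, the window $J$ contains at most $Cnh$ covariates and every $B_v$ contains at least $cnh$. With $k_i=K((X_i-x)/h)$, it follows that

$$v(x)^2\le\frac C{nh}\sum_ik_iv(X_i)^2\qquad\text{whenever }Lv=0.$$

So there is a solution $v_0$ with $\sum_ik_iv_0(X_i)^2\le C/(nh)$ such that the weights $l_i=k_iv_0(X_i)$ satisfy $\sum_il_iv(X_i)=v(x)$ for all solutions $v$. The normal equations give $\hat m_h(x)=\sum_il_iY_i$ for every minimizer.

We have $\sum l_i^2\le C/(nh)$, which bounds the variance and gives $\sum|l_i|\le C$. The bias is at most $(1+\sum|l_i|)\|m-v\|_{\infty,J}$ for any solution $v$, and (4) applies.

Finally, a maximal set of centres of irregular windows with mutual distances at least $2h$ has at most $Q(L)$ elements. This proves the last assertion. ∎

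## C Proof of Theorem 3

We may assume that $\|Lm\|_1$ and $Q$ are finite. Write $\|g\|_f^2=\int g^2f$. Let $V_{L,\mathcal P}$ be the space of functions which lie in the span of the basis on each cell.

### I. Approximation

We adapt the bisection method of Birman & Solomyak (1967). Put $\delta=\|Lm\|_1N^{-r-1/2}$. Starting from $[0,1]$, bisect an interval $I$ whenever

* (a) $|I|^{r-1/2}\|Lm\|_{1,I}>\delta$, or
* (b) $I$ is irregular and $|I|>1/n$.

Among the dyadic intervals of length $2^{-k}$, at most $\min(2^k,N^{r+1/2}2^{-k(r-1/2)})$ satisfy (a). At most $\min(2^k,Q)$ satisfy (b), and none do if $2^k\ge n$. Summing over $k$ gives

$$|\mathcal P|\le C\{N+Q\log(2+n/Q)\}.$$

Rule (a) alone produces at most $CN$ cells, for which $\sum_I|I|^{2r-1}\|Lm\|_{1,I}^2\le CN\delta^2$. This sum does not increase under refinement. By (4), it bounds the squared approximation error on the regular cells, up to the factor $\Gamma^2$.

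Each irregular cell lies in an irregular dyadic interval whose length is the largest power of two not exceeding $1/n$. So these cells have total length at most $Q/n$, and on them we approximate $m$ by zero. Altogether,

$$\inf_{v\in V_{L,\mathcal P}}\|v-m\|_2^2\le C\|Lm\|_1^2N^{-2r}+Q/n. \tag{17}$$

### II. Least squares

Let $\hat v$ be the least squares fit from $n_1$ observations in a space $V$ of dimension $d$, and let $\hat v^T$ be its truncation. Then

$$E\|\hat v^T-m\|_f^2\le8\inf_{v\in V}\|v-m\|_f^2+\frac{(12\sigma_+^2+8)d}{n_1+1}. \tag{18}$$

Bounds of this type are due to Forster & Warmuth (2002) and Mourtada, Vaškevičius & Zhivotovskiy (2021). We include the argument.

Take $n_1+1$ observations, with errors $e_i=Y_i-m(X_i)$, fitted values $\hat Y_i$ and leverages $h_i$, so that $\sum h_i\le d$. The fit without observation $i$ satisfies

$$(1-h_i)\{\hat v_{-i}(X_i)-m(X_i)\}=\hat Y_i-m(X_i)-h_ie_i.$$

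If $h_i\le1/2$, its squared error at $X_i$ is at most $8\{\hat Y_i-m(X_i)\}^2+4h_ie_i^2$. There are at most $2d$ other indices, and after truncation each contributes at most 4. Moreover,

$$E\sum_i\{\hat Y_i-m(X_i)\}^2\le(n_1+1)\inf_{v\in V}\|v-m\|_f^2+\sigma_+^2d.$$

Summing over $i$ and using exchangeability proves (18).

### III. Selection

We follow Barron (1991). Condition on the first half of the sample. Enumerate the candidates as $g_k$, with weights $w_k=\ell(L)+2|\mathcal P|$. There are at most $4^{j-1}$ dyadic partitions with $j$ cells, so $\sum_ke^{-w_k}\le1$.

Put $t=1/\kappa$, $\delta_k=g_k-m$ and $Z_{ki}=\delta_k(X_i)^2-2e_i\delta_k(X_i)$. Since $t\le1/(4\sigma_+^2)$ and $t\delta_k^2/2\le1$,

$$Ee^{-tZ_{ki}}\le Ee^{-t\delta_k(X_i)^2/2}\le1-t\|\delta_k\|_f^2/4.$$

Let $i$ run over the $n_2=\lfloor n/2\rfloor$ remaining observations. Then

$$E\sum_k\exp\Big\{\frac{n_2t}4\|\delta_k\|_f^2-t\sum_iZ_{ki}-w_k\Big\}\le1.$$

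The selected index $\hat k$ minimizes $t\sum_iZ_{ki}+w_k$. Keep only its term and apply Jensen's inequality to obtain

$$E\|\delta_{\hat k}\|_f^2\le4\inf_k\big(\|\delta_k\|_f^2+\kappa w_k/n_2\big).$$

Together with (17), (18) and $d\le r|\mathcal P|$, this proves (7). ∎

## D Proof of Theorem 4

### I. Upper bounds

The classes increase with $\lambda$, so we may assume $\lambda=2^l$. Let $|m|\le1$ and $\|Lm\|_1\le R$ with $L$ in the class considered. Lemma 1 on $[0,1]$ shows that any $\tilde L$ satisfies

$$\|\tilde Lm\|_1\le R+C\,d_\lambda(L,\tilde L)(\lambda^r+R). \tag{19}$$

*Hölder coefficients.* For each $N\ge1$, the universal list contains an $\tilde L$ with

$$d_\lambda(L,\tilde L)\le CN^{-\beta},\qquad\ell(\tilde L)\le C\{N+\log(2+l)\}. \tag{20}$$

To see this, let $g=\lambda^{-\nu}a_\nu$. Jackson's theorem (DeVore & Lorentz, 1993) gives polynomials $P_k$ of degree below $2^k$ with $\|g-P_k\|_\infty\le C2^{-k\beta}$. Put $P_{-1}=0$ and $k_0=\lceil\log_2N\rceil$. For $0\le k\le k_0$, replace $P_k-P_{k-1}$ by a nearest element of the net with

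$$i=\lfloor k\beta\rfloor-C_0,\qquad j=\lceil k_0\beta\rceil+k_0-k,$$

where $C_0$ is a large integer. The errors sum to at most $2\cdot2^{-k_0\beta}$. The number of bits is at most $C\sum_{k\le k_0}\{2^k(k_0-k+1)+\log(2+k_0)\}\le CN$. This proves (20).

Now put

$$N_*=\max\{(nR^2)^{1/(2r+1)},(n\lambda^{2r})^{1/(2s+1)}\}.$$

The right side of (8) has order $\min(1,N_*/n)$. As the loss is at most 4, we may assume $N_*\le n$. Then $\Lambda=\lambda^{r/s}\le n$, and

$$N_*\ge\Lambda(n/\Lambda)^{1/(2s+1)}\ge c\Lambda\log(2+n/\Lambda).$$

Take $N=C_2N_*$, with $C_2$ so large that the operator in (20) satisfies the condition in (16). Then $Q(\tilde L)\le C\Lambda$. Since $Q\log(2+n/Q)$ increases with $Q$, and $\log(2+l)\le C\Lambda$, the second term of (7) is at most $CN/n$. By (19), the first is at most

$$C(R^2N^{-2r}+\lambda^{2r}N^{-2s})\le CN/n.$$

*Analytic coefficients.* Let $q=\lceil C_3\log(2\lambda)\rceil$. For each coefficient use Bernstein's theorem and a single net, with $2^k\asymp q$, $i=-1$ and $j=q$. For large $C_3$ this gives $d_\lambda(L,\tilde L)\le c\lambda^{-r}$ and $\ell(\tilde L)\le Cq^2$.

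By (16) and (19), $Q(\tilde L)\le Cq$ and $\|\tilde Lm\|_1\le CR$. Apply (7) with $N=(nR^2)^{1/(2r+1)}$. Since $R\ge1$,

$$q\log(2+n)\le q^2+\log^2(2+n)\le q^2+CN.$$

The risk is thus at most $C(N+\log^2\lambda)/n$.

### II. Lower bounds

We use the lemmas of Assouad and Fano (Tsybakov, 2009, Chapter 2). The Kullback–Leibler divergence between the samples generated by $m$ and $\tilde m$ is at most $Cn\|m-\tilde m\|_2^2$.

*The polynomial terms.* Let $\psi\ne0$ be smooth, supported in $(0,1)$ and bounded by 1. For an integer $N\ge1$, put

$$m_\tau(x)=\frac12+\epsilon\sum_{k=0}^{N-1}\tau_k\psi(Nx-k),\qquad\tau\in\{0,1\}^N,\quad\epsilon=c_0\min(1,\sqrt{N/n}),$$

with a small $c_0\le1/4$. Neighbouring hypotheses have divergence at most $Cc_0^2$. Assouad's lemma gives the lower bound $c\min(1,N/n)$ for this family.

If $nR^2\ge1$, take $N=\lfloor(nR^2)^{1/(2r+1)}\rfloor$. Then $\|m_\tau^{(r)}\|_\infty\le C\epsilon N^r\le R$, and $D^r$ belongs to both classes. This gives the first term of (8) and (9). If $nR^2<1$, the first term of (8) is smaller than the second.

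Next take $N=\lfloor(n\lambda^{2r})^{1/(2s+1)}\rfloor$ and $L_\tau=D^r-m_\tau^{(r)}/m_\tau$, so that $L_\tau m_\tau=0$. The last coefficient has the form $\epsilon N^rG_\tau(Nx)$, where each derivative of $G_\tau$ is bounded uniformly in $\tau$, $N$ and $\epsilon$. Its Hölder norm is at most $C\epsilon N^s\le\lambda^r$. So $L_\tau\in\mathcal H_r(\beta,\lambda)$, which completes the proof of (8).

*The logarithmic term.* For bounded $\lambda$ it is dominated by the first term of (9), so let $\lambda$ be large. With small constants $c_1,c_2$, put $\omega=c_1\lambda$ and $q=\lfloor c_2\log\omega\rfloor$. Consider the phases

$$\phi(x)=\omega x+\sum_{k=2}^{q+1}t_kx^k,\qquad t_k\in\omega^{1/4}\{1,\dots,\lfloor\omega^{1/4}\rfloor\}.$$

There are at least $\exp(c\log^2\lambda)$ of them. If $c_2$ is small, then $|\phi'-\omega|\le\omega^{3/4}$ for $|z|\le\varrho+2$. The function $\cos\phi$ is annihilated by

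$$L=D^{r-2}\circ\Big(D^2-\frac{\phi''}{\phi'}D+\phi'^2\Big).$$

On $|z|\le\varrho+1$, Cauchy's estimates give $|a_1|\le1$, and $|a_j|\le C\omega^2\le\lambda^2$ for $j\ge2$. Hence $L\in\mathcal A_r(\varrho,\lambda)$.

Let $\theta$ be a real polynomial of degree at most $q+1$. The set where $|\theta'|>\omega^{1/8}$ splits into at most $Cq$ intervals on which $\theta'$ is monotone. Integration by parts on each of them gives

$$\Big|\int_0^1\cos\theta\Big|\le\big|\{x\in[0,1]:|\theta'(x)|\le\omega^{1/8}\}\big|+Cq\omega^{-1/8}. \tag{21}$$

Take two different phases $\phi$ and $\tilde\phi$. For $\theta=2\phi$, $2\tilde\phi$ or $\phi+\tilde\phi$, the set in (21) is empty. For $\theta=\phi-\tilde\phi$, the polynomial $\theta'$ has degree between 1 and $q$, and its leading coefficient has modulus at least $\omega^{1/4}$.

By Pólya's inequality, a real polynomial $P$ of degree $d$ with leading coefficient $t$ satisfies $|\{|P|\le\delta\}|\le4(\delta/|t|)^{1/d}$ (Borwein & Erdélyi, 1995). So the set in (21) has measure at most $4\omega^{-1/(8q)}\le4e^{-1/(8c_2)}$. Now

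$$(\cos\phi-\cos\tilde\phi)^2=1+\tfrac12\cos2\phi+\tfrac12\cos2\tilde\phi-\cos(\phi+\tilde\phi)-\cos(\phi-\tilde\phi),$$

and therefore $\|\cos\phi-\cos\tilde\phi\|_2^2\ge1/2$ for small $c_2$ and large $\lambda$.

The functions $\epsilon\cos\phi$ thus have squared distances at least $\epsilon^2/2$ and divergences at most $Cn\epsilon^2$. Fano's lemma with $\epsilon^2=c\min(1,\log^2\lambda/n)$ completes the proof of (9). ∎

### III. The remarks in Section 5

*Linear estimators.* Let $k_0=\lfloor\lambda/\pi\rfloor$. For $1\le k\le k_0$, the function $\cos\pi kx$ is annihilated by $D^r+\pi^2k^2D^{r-2}$, so it belongs to the classes considered.

The risk of a linear estimator is a quadratic form in $m$ plus a constant. Its average over these functions therefore equals its mean under the prior $m=\sum_k\theta_k\cos\pi kx$, with independent $\theta_k\sim N(0,1/k_0)$. The posterior precision matrix has trace at most $k_0^2+nk_0/\sigma_-^2$. So its inverse has trace at least $k_0/(k_0+n/\sigma_-^2)$, and the Bayes risk is at least half of this.

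*Computation.* As in part I we may assume $N\le Cn$, and we take $N$ to be a power of two. On each of $N$ equal cells, replace $\lambda^{-j}a_j$ by its Taylor polynomial and round the monomial coefficients to multiples of $(Cn)^{-\beta}$. The operators on the cells then belong to a fixed set $\mathcal G$ of at most $n^C$ elements. The resulting piecewise operator is within $CN^{-\beta}$ of $L$, so (16), (17) and (19) apply as before.

The partition of Appendix C, refined by these cells, has $O(N)$ cells of length at least $cn^{-3}$. Restrict (6) to cells of at least this length, let each cell choose its own operator from $\mathcal G$, and use the weight $|\mathcal P|(2+\log|\mathcal G|)$. Parts II and III of Appendix C give the risk bound $CN\log n/n$. The criterion is now a sum over cells. It is minimized by dynamic programming on the dyadic tree, as in Donoho (1997), with one fit for each cell and each element of $\mathcal G$.
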